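# Shuffling Once Is Not Enough: The Limits of Linear Mixing for Byzantine ML under Heterogeneity

Claude

*Autonomous unpublished manuscript*

## Abstract

Optimal Byzantine resilience on heterogeneous data is commonly obtained by mixing the workers' gradients before aggregating them. Nearest neighbor mixing does so deterministically, but it reads every gradient. Bucketing needs only a few sums per step, but it keeps drawing new random partitions. We ask how many linearly independent combinations of the $n$ workers the server must use over a whole run.

We prove that $m$ finite-precision combinations, chosen before training, force an error floor of $\Omega(fG^2/m)$, where $f$ is the number of Byzantine workers and $G^2$ is the heterogeneity. This holds for every optimizer, already in dimension two, *even if the combinations are drawn at random after the losses and the Byzantine workers are fixed*. The bound is tight. Thus Bucketing with one shuffle has a floor of $\Omega(G^2)$, and the optimal floor $\Theta(fG^2/n)$ requires $m=\Omega(n)$. The same lower bound holds for deterministic algorithms that choose their combinations adaptively. In contrast, we give a randomized adaptive algorithm that reaches the optimal floor with $m=O(f\log n)$, which is best possible up to the logarithm.

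## 1 Introduction

In distributed machine learning (ML), a server trains a model using gradients computed by $n$ workers. Suppose that $f$ workers are *Byzantine*, i.e., may report anything, and that the honest gradients have variance at most $G^2$. Then no algorithm can guarantee a squared gradient norm of smaller order than $fG^2/n$ [13].

Two mixing steps let standard aggregation rules reach this floor. *Bucketing*, due to Karimireddy, He and Jaggi [13], averages the gradients within $O(f)$ random groups that are redrawn at every step. It is optimal in expectation. *Nearest neighbor mixing* (NNM), due to Allouah et al. [1], is optimal deterministically. To explain the difference, Allouah et al. observe that every partition admits an input whose variance it fails to reduce [1, Observation 1].

Bucketing has an advantage of its own: it is linear. The server needs only the bucket sums, which secure aggregation can supply [4, 17, 20]. Reshuffling erodes this advantage, because sums over many partitions eventually separate individual workers [16]. One would therefore like to shuffle once and keep the partition. The observation of [1] does not exclude this, since its bad input is built from the partition, whereas the workers' data exist before the shuffle. Indeed, at any given model, a random partition does reduce the variance in expectation.

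**Main result.** We show that shuffling once fails, as does every other finite-precision linear scheme of low rank that is drawn in advance. The *rank* of an algorithm is the dimension of the span of all the mixing vectors that it uses. Table 1 gives the best error floor at rank $m$. Neither randomness nor adaptivity improves the order of the error of fixed buckets. Together, they reduce the rank needed for the optimal floor from $\Omega(n)$ to $O(f\log n)$.

| | Span chosen before training | Span chosen adaptively |
|---|---|---|
| **Deterministic** | $\Theta(fG^2/m)$ (Proposition 2) | $\Theta(fG^2/m)$ (Proposition 2) |
| **Randomized** | $\Theta(fG^2/m)$ (**Theorem 1**) | $\Theta(fG^2/n)$ if $m\ge Cf\log n$ (**Theorem 2**) |

*Table 1: Best error floor at rank $m$, for $5f\le m\le n$. Here $C$ is an absolute constant. The three upper bounds $O(fG^2/m)$ follow from Proposition 1.*

**Technical contributions.** The difficulty in Theorem 1 is that the losses cannot depend on the mixing. One can plant a bad region for each possible draw, but the server may query anywhere and can jump over that region. We instead build losses on the plane with nested *decoys*. For most draws, one level of the nesting contains three wells that the server cannot tell apart, and only one of them holds an approximate stationary point. The heterogeneity does not grow with the number of levels, so a single instance can accommodate all the draws.

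For Theorem 2, the difficulty is that Byzantine workers can change their answers once they see a random test. We let the server apply fresh tests to the vectors that were sent *earlier*. The cost of every audit but the last is then charged to the Byzantine workers that it removes.

**Paper outline.** Section 2 gives the setting and discusses earlier work. Section 3 defines linear mixing and treats the deterministic case. Section 4 presents the lower bound for random mixing, and Section 5 the adaptive algorithm. The proofs are in Appendices A–C.

## 2 Background & Related Work

We use the setting of [1], with $1\le f<n/2$. The honest workers form an unknown set $\mathcal H\subset[n]$ of size $n-f$, whose complement is denoted by $B$. Each honest worker has an $L$-smooth loss $\mathcal L_i:\mathbb R^d\to\mathbb R$. We write $\mathcal L_{\mathcal H}$ for the average honest loss and set $\Delta=\mathcal L_{\mathcal H}(0)-\inf\mathcal L_{\mathcal H}$. The *error* of an output $\hat\theta$ is $\|\nabla\mathcal L_{\mathcal H}(\hat\theta)\|^2$. All instances satisfy the following assumption, with $G>0$.

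**Assumption 1 (Bounded heterogeneity).** For every $\theta\in\mathbb R^d$,
$$\frac1{n-f}\sum_{i\in\mathcal H}\|\nabla\mathcal L_i(\theta)-\nabla\mathcal L_{\mathcal H}(\theta)\|^2\le G^2 .$$

The *error floor* is the expected error that more rounds cannot remove. Accordingly, our lower bounds use instances whose $\Delta$ is bounded independently of the number of rounds.

**Robust aggregation.** The following criterion is from [1].

**Definition 1.** A rule $F$ is *$(f,\kappa)$-robust* if, for all $x_1,\dots,x_n\in\mathbb R^d$ and all $S\subset[n]$ of size $n-f$,
$$\|F(x_1,\dots,x_n)-\bar x_S\|^2\le\frac{\kappa}{n-f}\sum_{i\in S}\|x_i-\bar x_S\|^2,$$
where $\bar x_S$ is the average over $S$.

Robust distributed gradient descent (D-GD) sets $\theta_0=0$ and $\theta_t=\theta_{t-1}-R_t/L$, where $R_t$ estimates $\nabla_t:=\nabla\mathcal L_{\mathcal H}(\theta_{t-1})$. By smoothness, step $t$ changes $\mathcal L_{\mathcal H}$ by at most $(\|R_t-\nabla_t\|^2-\|\nabla_t\|^2)/(2L)$. Summing over $t$, as in [1], gives
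$$\frac1T\sum_{t=1}^T\|\nabla_t\|^2\le\frac1T\sum_{t=1}^T\|R_t-\nabla_t\|^2+\frac{2L\Delta}{T}.\tag{1}$$
With an $(f,\kappa)$-robust rule, a uniformly random iterate therefore has expected error at most $\kappa G^2+2L\Delta/T$. The iterate with the smallest $\|R_t\|$ has gradient norm at most $\min_t\|\nabla_t\|+2\sqrt\kappa G$, so its error is at most $10\kappa G^2+4L\Delta/T$.

**Known lower bounds.** The bound $\Omega(fG^2/n)$ of [13] has been extended to more general heterogeneity [2, 15], and the coefficients $\kappa$ of particular rules have been refined [3]. These works let the server read every gradient. Their bounds do not measure what is lost by mixing.

**Learning from sums.** Fixed groups appear in the median-of-means method of [7]. Secure aggregation within random groups is studied in [17, 20], and [17] compares fixed and redrawn groups experimentally. So et al. [16] measure multi-round privacy through the span of all the sums revealed, which motivates our notion of rank. FedGT [18] looks for malicious workers by testing overlapping groups against validation data. To our knowledge, no earlier work lower bounds the error floor of randomized algorithms in terms of this span. Cryptographic protocols that evaluate nonlinear functions of the gradients, such as [10], lie outside our model.

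**Related techniques.** Random linear measurements can outperform deterministic ones on a fixed input [8]. Random sketches and samples can also be defeated by an adversary who picks new inputs or queries after seeing earlier answers [11, 12]. Theorem 1 is close in spirit to the latter results, but all our losses are fixed beforehand and the server chooses every query. Proposition 2 uses the two-instance argument of [13] and a resisting oracle [14]. Theorem 2 builds on CountSketch [5], on algebraic error correction (used with redundant data in [6]), and on the filtering principle of removing at least as many bad points as good ones [9].

## 3 Linear Mixing

### 3.1 Description of Linear Mixing Algorithms

In each round, the server announces a point $\theta$ and a real matrix $W$ with $n$ columns. Each honest worker supplies $g^{(i)}=\nabla\mathcal L_i(\theta)$. Each Byzantine worker supplies an arbitrary vector $g^{(i)}$, knowing the honest losses and everything announced so far. The server receives only the sums $\sum_iW_{ji}g^{(i)}$, one for each row $j$. It stops after finitely many rounds. It knows $n,f,G,L$, and its memory and computation are unrestricted.

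**Definition 2.** An algorithm has *rank $m$* if, in every execution, the rows of all its matrices span a space of dimension at most $m$. Given a finite family $\mathcal V$ of subspaces of $\mathbb R^n$, an algorithm is *$\mathcal V$-oblivious* if it draws some $V\in\mathcal V$, with any distribution, before the first round and then uses only rows in $V$.

An oblivious algorithm may still choose its points, and its rows within $V$, adaptively. Finiteness holds whenever the weights are stored in a fixed number format. For Bucketing, the subspaces are spanned by $0/1$ vectors. NNM corresponds to $W=I$ and has rank $n$.

### 3.2 Analysis of Deterministic Mixing

Our baseline uses a fixed partition into buckets of size at most $s$, where $2sf<n$. Replace each input by the average of its bucket. In each coordinate, discard the $sf$ smallest and the $sf$ largest of the resulting $n$ values, and average the rest. We call this variant of the trimmed mean [19] the *bucketed trimmed mean*.

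**Proposition 1.** *The bucketed trimmed mean is $(f,\kappa)$-robust with $\kappa=\frac{(2s-1)f}{n-2sf}$.*

For $5f\le m\le n$, take $s=\lceil n/m\rceil\le 2n/m$. Then $m$ buckets suffice and $\kappa\le20f/m$. If $m>2f$ divides $n$, the coefficient equals
$$\kappa_m:=\frac{(n-f)\,m}{n\,(m-2f)}-1=\frac{(2-m/n)f}{m-2f}.$$

**Proposition 2.** *Let $1\le m\le n$. The following hold for quadratic losses in any dimension.*

1. *If $m>2f$ and all rows lie in one fixed space of dimension at most $m$, then some instance forces expected error at least $\kappa_mG^2$. Moreover, some instance forces error at least $\kappa_mG^2$ with probability at least $1/2$.*
2. *Every deterministic algorithm of rank $m$ has error at least $fG^2/(2m)$ on some instance.*
3. *If $m\le f$, then for every $\varepsilon>0$, every randomized algorithm of rank $m$ has expected error at least $\varepsilon$ on some instance.*

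*In each case, $\Delta$ is bounded in terms of $n,f,m,G,L$ and, in item 3, $\varepsilon$.*

When $m>2f$ divides $n$, item 1 matches (1) and Proposition 1 exactly. Overlapping groups and signed weights then do no better than disjoint buckets.

## 4 The Limits of Random Mixing

The instances behind items 1 and 2 depend on the mixing. We now remove this dependence.

### 4.1 Description of the Hard Instances

For $a\in\mathbb R^{\mathcal H}$, let $\bar a$ and $\operatorname{sd}(a)$ be the mean and the standard deviation of its entries.

**Definition 3.** A vector $a\in\mathbb R^{\mathcal H}$ is a *$\nu$-profile* if $\bar a=1$ and $\operatorname{sd}(a)\le\nu$. It is *concealed from $V$* if it is the restriction to $\mathcal H$ of a vector in $V^\perp$.

Adding $a_i\psi(\theta)$ to each honest loss adds $\psi$ to their average. If $a$ is concealed from $V$, the Byzantine workers can cancel this change in every sum that the server receives.

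Our instances have one level for each profile in a given list. A level consists of three wells, each containing an independent, shrunken copy of the next level. One well, chosen at random, is left intact. The other two are decoys: we use the profile of that level to turn the average loss there into a linear function. If the profile is concealed, the server does not see this modification.

The average loss has the *same* gradient in all decoys. Turning a well into a decoy therefore leaves the gradients in its inner decoys unchanged. This is why the heterogeneity does not accumulate across levels.

### 4.2 Analysis of Random Mixing

The first lemma shows that the Byzantine set need not depend on $V$.

**Lemma 1.** *Let $\dim V\le m$, where $1\le m\le(n-1)/8$, and let $\nu^2=18m/f$. For at least three quarters of the sets $B$ of size $f$, some $\nu$-profile on $\mathcal H=[n]\setminus B$ is concealed from $V$.*

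The second lemma is the construction. For a tuple of functions $\Phi=(\Phi_i)_{i\in\mathcal H}$ with average $\bar\Phi$, define its *spread* by
$$\operatorname{sp}_\Phi(\theta)=\Big(\frac1{n-f}\sum_{i\in\mathcal H}\|\nabla\Phi_i(\theta)-\nabla\bar\Phi(\theta)\|^2\Big)^{1/2}.$$

**Lemma 2 (Nested decoys).** *Let $a_1,\dots,a_J$ be $\nu$-profiles, and let $A_j$ be the orthogonal projection of $\mathbb R^{\mathcal H}$ onto $a_j^\perp$. There is a random $C^\infty$ map $\Phi:\mathbb R^2\to\mathbb R^{\mathcal H}$, with finitely many realizations, such that:*

1. *$\Phi_i(\theta)=\|\theta\|$ for $\|\theta\|\ge1$, and $\operatorname{sp}_\Phi\le4.2\,\nu$ everywhere.*
2. *For every $j$, and every point $\hat\theta$ determined by the function $\theta\mapsto A_j\Phi(\theta)$,*
$$\Pr\big[\|\nabla\bar\Phi(\hat\theta)\|<0.6\big]\le1/3 .$$

The constants do not depend on $J$. We can thus include a profile for every possible draw that admits one, which gives our main result.

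**Theorem 1.** *Let $d\ge2$ and $1\le m\le n$. Let $\mathcal V$ be a finite family of subspaces of $\mathbb R^n$ of dimension at most $m$. There is a finite $\Delta_0$, depending only on $\mathcal V,n,m,f,G,L$, with the following property. For every randomized $\mathcal V$-oblivious algorithm, there are a set $\mathcal H$, $L$-smooth losses satisfying Assumption 1 with $\Delta\le\Delta_0$, and a Byzantine strategy such that*
$$\Pr\left[\|\nabla\mathcal L_{\mathcal H}(\hat\theta)\|^2\ge\frac{fG^2}{1000\,m}\right]\ge\frac12 .$$
*The set, the losses and the strategy are fixed before the algorithm tosses its coins. The strategy uses only the current matrix and the current honest gradients.*

Taking $\mathcal V$ to consist of the spans of at most $kb$ indicator vectors gives the following consequence.

**Corollary 1.** *Suppose that Bucketing draws $k$ partitions into $b$ buckets before training, with $kb\le n$, and uses no others. For any aggregation rule and any optimizer, its error floor is at least $fG^2/(2000\,kb)$.*

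With the usual choice $b=\Theta(f)$, one shuffle leaves a floor of $\Omega(G^2)$. For $f\le n/4$, the geometric median already achieves this order without any mixing [1]. The optimal floor needs $\Omega(n/f)$ different partitions.

**Remark 1.** Theorem 1 rules out any guarantee of the form $\varepsilon+o(1)$ with $\varepsilon<fG^2/(2000m)$, where $o(1)$ vanishes with the number of rounds for fixed $L$ and $\Delta$. It is a worst-case statement. The losses are non-convex, and our $\Delta_0$ is very large, since it grows exponentially with the number of levels.

## 5 Adaptive Extension

We now show that obliviousness is essential in Theorem 1. We assume $n\ge4f$. Otherwise, reading every gradient already has rank less than $4f$.

### 5.1 Description of Audited D-GD

The server trains on the average of a set $K$ of retained workers, and then audits the run. It uses two groups of *fixed rows*:

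- The $2f$ Vandermonde rows $(1^j,2^j,\dots,n^j)$, for $0\le j<2f$.
- The indicators of a partition of $[n]$ into at most $8f$ buckets of size at most $s=\lfloor n/(4f)\rfloor$.

For these buckets, Proposition 1 gives $\kappa\le1$. Hence the bucketed trimmed mean $c_t$ at step $t$ satisfies $\|c_t-\nabla_t\|\le G$. The *record* of worker $i$ in a run of $T$ steps is
$$X_i=T^{-1/2}\big(g^{(i)}_t-c_t\big)_{t\le T}\in\mathbb R^{dT}.$$

After the run, the server can *read* $\sum_iw_iX_i$ for any new row $w$. It repeats the $T$ queries with $w$ and the Vandermonde rows, and uses the latter to undo any change in the Byzantine answers (Lemma 5).

A *sketch at scale $k$* consists of $r=\lceil24\ln n\rceil$ independent repetitions of the following step. Give each $i\in K$ a uniform cell $h(i)\in[200k]$ and a uniform sign $\xi_i$, all independently. Then read $Y_u=\sum_{i\in K:\,h(i)=u}\xi_iX_i$ for every cell $u$. The sketch estimates $\|X_i\|$ by the median of $\|Y_{h(i)}\|$ over the repetitions.

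The scales are the powers of two $k=1,2,4,\dots$ not exceeding $f$. Their thresholds are
$$\tau_k=2G\sqrt{n/f}\,(f/k)^{3/4}.$$

> **Algorithm 1: Audited D-GD**
>
> Set $K=[n]$ and repeat the following phase.
>
> 1. **Train.** Set $\theta_0=0$. For $t=1,\dots,T$:
>    - Query the fixed rows and the indicator of $K$ at $\theta_{t-1}$.
>    - Let $R_t$ be the projection of $\frac1{|K|}\sum_{i\in K}g_t^{(i)}$ onto the ball of radius $G$ around $c_t$.
>    - Set $\theta_t=\theta_{t-1}-R_t/L$.
> 2. **Audit.** For each scale $k$, in increasing order:
>    - Draw a fresh sketch at scale $k$.
>    - Read the records of the $k$ workers of $K$ with the largest estimates.
>    - If all of them have norm at least $\tau_k$, remove these workers from $K$ and start a new phase.
> 3. **Output.** If the audit removed nobody, return a uniformly random point among $\theta_0,\dots,\theta_{T-1}$.

### 5.2 Analysis of Audited D-GD

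**Theorem 2.** *Let $n\ge4f$ and let Assumption 1 hold. Algorithm 1 has rank $O(f\log n)$ and stops within $O(fT\log(2f))$ rounds. Against every Byzantine strategy,*
$$\mathbb E\,\|\nabla\mathcal L_{\mathcal H}(\hat\theta)\|^2\le3140\,\frac{fG^2}{n}+\frac{2L\Delta}{T}.$$

The rank does not depend on $d$, $T$, $L$ or $\Delta$. By item 3 of Proposition 2, it is optimal up to a factor $O(\log n)$.

**Remark 2.** Algorithm 1 is meant to establish the separation in Table 1. It needs $G$, it decodes in exact arithmetic, and its constants are not optimized. Low rank is not by itself a privacy guarantee: the algorithm reads up to $6f$ workers individually.

## 6 Conclusion and Future Work

The optimal floor of NNM cannot be reached from $o(n)$ combinations of the workers if they are chosen deterministically, or drawn at finite precision before training. With both randomness and adaptivity, $O(f\log n)$ combinations suffice. We leave open whether Theorem 1 holds with $L\Delta/G^2$ polynomial in $n$, whether it extends to continuously distributed weights, and whether the logarithm in Theorem 2 can be removed.

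---

# Supplementary Materials

## Organization of the Appendix

Appendix A proves Propositions 1 and 2. Appendix B proves Lemmas 1 and 2 and Theorem 1. Appendix C proves Theorem 2. Throughout, $\mathbf 1$ is the all-ones vector, $e_i$ is a coordinate vector, and subscripts such as $x_{\mathcal H}$ denote restrictions.

## A Analysis of Deterministic Mixing

### A.1 Proof of Proposition 1

Both sides of the inequality in Definition 1 are sums over coordinates, so we may take $d=1$. Fix $S$ of size $n-f$. Let $y_i$ be the average of the bucket containing $i$, and let $C$ be the union of the buckets contained in $S$. At most $sf$ indices lie outside $C$. Put $N=n-2sf$.

For $1\le j\le N$, at least $j$ of the $sf+j$ smallest values $y_i$ have their index in $C$. Hence the output is at least the average of the $N$ smallest values indexed by $C$. Symmetrically, it is at most the average of the $N$ largest such values.

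Each of these two averages has the form $\sum_{i\in S}w_ix_i$, with $\sum_iw_i=1$ and $0\le w_i\le1/N$. In particular, $\sum_iw_i^2\le1/N$. By the Cauchy–Schwarz inequality,
$$\Big(\sum_{i\in S}w_ix_i-\bar x_S\Big)^2=\Big(\sum_{i\in S}\big(w_i-\tfrac1{n-f}\big)(x_i-\bar x_S)\Big)^2\le\Big(\frac1N-\frac1{n-f}\Big)\sum_{i\in S}(x_i-\bar x_S)^2 .$$
The output lies between the two averages, so it obeys the same bound. This gives $\kappa=(n-f)/N-1$, as claimed. ∎

### A.2 A Supporting Lemma

For $Q\subseteq[n]$, let $E_Q$ be the space of vectors in $\mathbb R^n$ supported on $Q$.

**Lemma 3.** *Let $\dim V\le m$ and $k\le n$. There are a set $Q$ of $k$ workers and a vector $p$ vanishing on $Q$ such that*
$$\mathbf 1-p\in V^\perp+E_Q,\qquad\langle p,\mathbf 1\rangle=\|p\|^2\le n\max\{0,\,1-k/m\}.$$

*Proof.* Let $V_Q$ consist of the vectors of $V$ that vanish on $Q$. Let $P$ be the orthogonal projection onto $V_Q$, and let $p=P\mathbf 1$. Since $V_Q^\perp=V^\perp+E_Q$, only the last inequality needs proof.

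Starting from $Q=\emptyset$, we add one worker at a time while maintaining
$$\dim V_Q\le m-|Q|,\qquad\|p\|^2\le n(1-|Q|/m).$$
If $p=0$ at some stage, we complete $Q$ arbitrarily, and $p$ remains zero.

Otherwise, note that $\sum_iP_{ii}=\dim V_Q$, and that $p_i=0$ whenever $P_{ii}=0$. So some $i$ with $P_{ii}>0$ satisfies $p_i^2/P_{ii}\ge\|p\|^2/\dim V_Q$. Adding $i$ to $Q$ replaces $V_Q$ by the orthogonal complement of $Pe_i$ within $V_Q$. The dimension drops by one, and $\|p\|^2$ drops by $p_i^2/P_{ii}$. Thus $\|p\|^2$ is multiplied by at most $1-1/(m-|Q|)$, where $|Q|$ is the size before the addition. Both invariants are preserved. ∎

### A.3 Proof of Proposition 2

For $y\in\mathbb R^n$, let *instance $y$* be the one in which every worker $i$, honest or not, reports the gradient of $\frac L2\|\theta\|^2+y_i\langle e_1,\theta\rangle$. Then
$$\nabla\mathcal L_{\mathcal H}(\theta)=L\theta+\bar y_{\mathcal H}\,e_1,\qquad\Delta=\bar y_{\mathcal H}^2/(2L),$$
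and Assumption 1 holds if $\operatorname{sd}(y_{\mathcal H})\le G$.

We use two observations. First, suppose that two instances have $\bar y_{\mathcal H}=\pm\lambda$. At any point $\theta$, the average of their two errors is $L^2\|\theta\|^2+\lambda^2\ge\lambda^2$.

Second, take $Q$ and $p$ from Lemma 3, and put $q=\|p\|^2/(n-f)$. If $B\subseteq Q$, then $\mathbf 1-p$ has mean $1-q$ and variance $q(1-q)$ on $\mathcal H$. Hence, for $\kappa>0$ with $q\le1/(1+\kappa)$, the vector
$$v=\frac{\sqrt\kappa\,G}{1-q}(\mathbf 1-p)\in V^\perp+E_Q\tag{2}$$
has mean $\sqrt\kappa G$ and variance at most $G^2$ on $\mathcal H$.

**Item 1.** Apply Lemma 3 to the fixed space $V$ with $k=2f$. Then $q\le1/(1+\kappa_m)$, so (2) applies with $\kappa=\kappa_m$. Split $Q$ into two sets $B_1,B_2$ of size $f$, and write $v=x+u_1+u_2$ with $x\in V^\perp$ and $u_j\in E_{B_j}$.

Consider instance $v-2u_1$ with Byzantine set $B_1$, and instance $-v+2u_2$ with Byzantine set $B_2$. Their honest entries are those of $v$ and $-v$, respectively. Their difference is $2x\in V^\perp$, so they produce identical replies. For every outcome of the coins, the average of the two errors is therefore at least $\kappa_mG^2$. Both claims follow.

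**Item 2.** If $m>n/2$, item 1 with $V=\mathbb R^n$ gives an error of at least $\frac f{n-2f}G^2\ge\frac f{2m}G^2$.

Let $m\le n/2$. Run the algorithm on instance $0$, and let $V$ be the span of the rows that it uses. Apply Lemma 3 with $k=f$, and put $B=Q$. Either $q=0$, or $m>f$ and
$$\frac1q-1\ge\frac{f(n-m)}{n(m-f)}\ge\frac f{2m}.$$
So (2) applies with $\kappa=f/(2m)$. Choose $x\in V^\perp$ that agrees with $v$ on $\mathcal H$. By induction on the rounds, instances $x$ and $-x$ produce the same execution as instance $0$. One of them has error at least $\kappa G^2$.

**Item 3.** Run the algorithm on instance $0$, and let $V$ be the random span of its rows. Lemma 3 with $k=f\ge m$ gives $p=0$. Hence there is a fixed set $B$ of size $f$ such that $\mathbf 1\in V^\perp+E_B$ with probability at least $1/\binom nf$.

Give all honest workers $y_i=\lambda$, or give them all $y_i=-\lambda$. Let the Byzantine workers reproduce the replies of instance $0$ whenever this is possible. On the above event it is possible in every round. For one of the two signs, the expected error is therefore at least $\lambda^2/\binom nf$. Take $\lambda^2=\varepsilon\binom nf$. ∎

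## B Proof of Theorem 1: Analysis of Random Mixing

### B.1 Proof Overview

We first prove Lemma 1 by projecting the centered indicator of a random set. We then build a single level of wells (Lemma 4) and nest such levels by induction (Lemma 2). Finally, we give an attack under which all the replies are determined by one of the functions $A_j\Phi$.

### B.2 Proof of Supporting Lemmas

*Proof of Lemma 1.* Let $P$ be the orthogonal projection onto $(V+\mathbb R\mathbf 1)\cap\mathbf 1^\perp$, a space of dimension at most $m$. Draw $B$ uniformly, and put
$$z=\frac nf\mathbf 1_B-\mathbf 1,\qquad u=Pz,\qquad Y=\frac{\|u\|^2}{\|z\|^2},$$
where $\mathbf 1_B\in\mathbb R^n$ is the indicator of $B$. We have $z\perp\mathbf 1$ and $\|z\|^2=n(n-f)/f$. By symmetry, $\mathbb E[zz^\top]$ is $\|z\|^2/(n-1)$ times the projection onto $\mathbf 1^\perp$. Hence $\mathbb EY\le m/(n-1)$. By Markov's inequality, with probability at least $3/4$,
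$$Y\le\frac{4m}{n-1}\le\frac12 .$$

Fix such a set $B$. Since $z\perp\mathbf 1$, the vector $u$ is also the projection of $z$ onto $V+\mathbb R\mathbf 1$. Thus $x=u-z$ lies in $V^\perp$. On $\mathcal H$, we have $x_i=1+u_i$. Since $\sum_iu_i=0$,
$$\|u\|^2=\langle u,z\rangle=\frac nf\sum_{i\in B}u_i=-\frac nf\sum_{i\in\mathcal H}u_i .$$
It follows that $x_{\mathcal H}$ has mean $1-Y$. Its variance is at most $\|u\|^2/(n-f)=nY/f$.

The vector $a=x_{\mathcal H}/(1-Y)$ is concealed from $V$ and has mean $1$. As $n\ge9$,
$$\operatorname{sd}(a)^2\le\frac{16\,n\,m}{(n-1)f}\le\frac{18m}f .\qquad∎$$

From now on, $\ell(\theta)=\langle e_1,\theta\rangle$ on $\mathbb R^2$, and $z_k=(0,k/300)$ for $k=1,2,3$.

**Lemma 4 (One level).** *There are $\rho>0$ and functions $c,h_1,h_2,h_3:\mathbb R^2\to\mathbb R$ with the following properties. The open discs $D_k$ of radius $2\rho$ around the points $z_k$ are disjoint and lie in the unit disc, and:*

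1. *All four functions equal $\|\theta\|$ for $\|\theta\|\ge1$.*
2. *On $D_k$, up to additive constants, $c$ and $h_k$ equal $\|\theta-z_k\|$, while $h_\sigma$ equals $\ell$ for $\sigma\ne k$.*
3. *Away from $z_1,z_2,z_3$, the function $c$ is $C^\infty$ and $\|\nabla c\|\le1.05$.*
4. *Away from $z_\sigma$, the function $h_\sigma$ is $C^\infty$ and $0.6\le\|\nabla h_\sigma\|\le1.05$.*

*Proof.* **Shifted cones.** Choose a $C^\infty$ function $\omega:\mathbb R^2\to[0,1]$ that equals $1$ for $\|\theta\|\le1/4$, vanishes for $\|\theta\|\ge1$, and has $\|\nabla\omega\|\le2$. Put
$$\gamma_\sigma(\theta)=\|\theta-\omega(\theta)z_\sigma\|.$$
Since $\|z_\sigma\|\le0.01$, this function vanishes only at $z_\sigma$. Elsewhere it is $C^\infty$, with gradient norm in $[0.98,1.02]$. It equals $\|\theta-z_\sigma\|$ for $\|\theta\|\le1/4$. In particular, $\nabla\gamma_\sigma(z_k)=\pm e_2$ for $k\ne\sigma$.

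Choose $r_0>0$ so small that the closed discs of radius $r_0$ around the points $z_k$ are disjoint and lie in $\{\|\theta\|<1/4\}$. Require also that $\|\nabla\gamma_\sigma-\nabla\gamma_\sigma(z_k)\|\le0.05$ on the $k$-th disc whenever $k\ne\sigma$.

**Cutoffs.** Let $\beta:\mathbb R\to[0,1]$ be $C^\infty$, equal to $0$ on $(-\infty,0]$ and to $1$ on $[1,\infty)$, with $|\beta'|\le2$. Define the standard logarithmic cutoffs
$$\chi_k(\theta)=\beta\Big(\frac1{80}\ln\frac{r_0}{\|\theta-z_k\|}\Big),\qquad\chi_k(z_k)=1,$$
and let $2\rho=r_0e^{-80}$. Then $\chi_k$ equals $1$ on $D_k$ and vanishes for $\|\theta-z_k\|\ge r_0$. Moreover, $\|\theta-z_k\|\,\|\nabla\chi_k(\theta)\|\le1/40$.

**The functions.** Let $c_0$ be a $C^\infty$ radial function that is constant for $\|\theta\|\le1/4$, equals $\|\theta\|$ for $\|\theta\|\ge1$, and has $\|\nabla c_0\|\le1$. Set
$$c=c_0+\sum_k\chi_k\,\|\theta-z_k\|,\qquad h_\sigma=\gamma_\sigma+\sum_{k\ne\sigma}\chi_k\,\big(\gamma_\sigma(z_k)+\ell-\gamma_\sigma\big).$$
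Items 1–3 follow directly. Item 4 needs checking only on the disc of radius $r_0$ around $z_k$, for $k\ne\sigma$. There, the function in parentheses is $2$-Lipschitz and vanishes at $z_k$. Hence
$$\big\|\nabla h_\sigma-\big((1-\chi_k)\nabla\gamma_\sigma+\chi_ke_1\big)\big\|\le0.05 .$$
This gives the upper bound $1.05$. Every convex combination of $\pm e_2$ and $e_1$ has norm at least $1/\sqrt2$. Therefore $\|\nabla h_\sigma\|\ge1/\sqrt2-0.05-0.05>0.6$. ∎

### B.3 Proof of Lemma 2

Call a $C^\infty$ map $\Phi:\mathbb R^2\to\mathbb R^{\mathcal H}$ *admissible* if:

- **(a)** $\Phi(\theta)=\|\theta\|\mathbf 1$ for $\|\theta\|\ge1$;
- **(b)** $\|\nabla\bar\Phi\|\le1.05$ everywhere;
- **(c)** $\operatorname{sp}_\Phi\le4.2\,\nu$ everywhere, and $\operatorname{sp}_\Phi\le2.1\,\nu$ wherever $\nabla\bar\Phi\ne e_1$.

Write $Z(\Phi)=\{\theta:\|\nabla\bar\Phi(\theta)\|<0.6\}$. By (a), this set lies in the unit disc. At each point, the spread is a seminorm in $\Phi$. For a scalar function $\psi$, the spread of $a\psi$ is $\operatorname{sd}(a)\|\nabla\psi\|$.

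We prove by induction on $J$ that the lemma holds with an admissible $\Phi$. For $J=0$, take $\Phi=c_0\mathbf 1$, with $c_0$ as in the proof of Lemma 4.

**Construction.** Let $\Psi_1,\Psi_2,\Psi_3$ be independent copies of the random map for the list $a_2,\dots,a_J$. Let $\sigma$ be uniform on $\{1,2,3\}$ and independent of them. Put $a=a_1$, and define
$$\Psi_k^\rho(\theta)=\rho\,\Psi_k\Big(\frac{\theta-z_k}\rho\Big),\qquad U_k(\theta)=\Psi_k^\rho(\theta)-\|\theta-z_k\|\mathbf 1 .$$
This rescaling preserves the values of the gradients. By (a), $U_k$ vanishes for $\|\theta-z_k\|\ge\rho$. We set
$$\Phi=(\mathbf 1-a)\,c+a\,h_\sigma+\sum_{k=1}^3U_k-a\sum_{k\ne\sigma}\bar U_k .\tag{3}$$

By item 2 of Lemma 4, and up to a constant vector on each disc,
$$\Phi=\begin{cases}\Psi_\sigma^\rho&\text{on }D_\sigma,\\ \Psi_k^\rho+a\,(\ell-\bar\Psi_k^\rho)&\text{on }D_k,\ k\ne\sigma,\\ c\,\mathbf 1+a\,(h_\sigma-c)&\text{where }\|\theta-z_k\|>\rho\text{ for all }k.\end{cases}\tag{4}$$
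These open regions cover the plane, so $\Phi$ is $C^\infty$. Property (a) follows from item 1 of Lemma 4.

**Admissibility.** We check (b) and (c) in each region, using $\bar a=1$.

- On $D_\sigma$, both properties are inherited from $\Psi_\sigma$.
- On $D_k$ with $k\ne\sigma$, we have $\nabla\bar\Phi=e_1$ and
$$\operatorname{sp}_\Phi\le\operatorname{sp}_{\Psi_k^\rho}+\nu\,\|e_1-\nabla\bar\Psi_k^\rho\| .$$
Where $\nabla\bar\Psi_k^\rho=e_1$, the second term vanishes and the bound is at most $4.2\nu$. Elsewhere, it is at most $2.1\nu+2.05\nu\le4.2\nu$.
- In the third region, $\bar\Phi=h_\sigma$ and $\operatorname{sp}_\Phi\le\nu\|\nabla h_\sigma-\nabla c\|\le2.1\nu$.

Hence $\Phi$ is admissible. In the last two cases we also have $\|\nabla\bar\Phi\|\ge0.6$, so
$$Z(\Phi)=z_\sigma+\rho\,Z(\Psi_\sigma)\subseteq D_\sigma .\tag{5}$$

**Hiding for $j=1$.** Since $A_1a=0$, equation (3) gives
$$A_1\Phi=c\,A_1\mathbf 1+\sum_{k=1}^3A_1U_k .$$
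This function is independent of $\sigma$. The discs are disjoint, so a point determined by it lies in $D_\sigma$ with probability at most $1/3$. By (5), the same bound holds for $Z(\Phi)$.

**Hiding for $j\ge2$.** Condition on $\sigma$ and on the two maps $\Psi_k$ with $k\ne\sigma$. This leaves the distribution of $\Psi_\sigma$ unchanged. The only term of (3) that remains random is $U_\sigma$, so $A_j\Phi$ is determined by $A_j\Psi_\sigma$. The point $(\hat\theta-z_\sigma)/\rho$ is then also determined by $A_j\Psi_\sigma$. By induction, it lies in $Z(\Psi_\sigma)$ with probability at most $1/3$. Equation (5) completes the proof. ∎

### B.4 Proof of Theorem 1

If $m>(n-1)/8$, apply item 1 of Proposition 2 with $V=\mathbb R^n$. This suffices because $\kappa_n=f/(n-2f)\ge f/(8m)$. Assume now that $m\le(n-1)/8$, and let $\nu^2=18m/f$. We take $d=2$, since the losses may ignore any further coordinates.

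**The instances.** Call a pair $(V,B)$ *good* if some $\nu$-profile on $[n]\setminus B$ is concealed from $V$. For each good pair with $V\in\mathcal V$, fix such a profile $a(V,B)$. For each $B$, apply Lemma 2 to the finite list of these profiles, and set
$$\mathcal L_i(\theta)=\frac{G}{4.2\,\nu}\,\lambda\,\Phi_i(\theta/\lambda),\qquad i\in\mathcal H .$$
Assumption 1 holds for every $\lambda>0$. Each $\Phi_i$ is $C^\infty$ and equals $\|\theta\|$ outside the unit disc, so it is bounded below and has a bounded Hessian.

There are finitely many sets $B$ and realizations of $\Phi$. We may therefore choose a single $\lambda$ that makes all these losses $L$-smooth, and then a single $\Delta_0$ that bounds all their values of $\Delta$. Neither choice depends on the algorithm.

**The Byzantine set.** Let $V$ be the random space drawn by the algorithm. By Lemma 1 and averaging, there is a fixed set $B$ such that $(V,B)$ is good with probability at least $3/4$. Use this set, and draw the corresponding $\Phi$ independently of the algorithm's coins.

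**The attack.** In a given round, split the columns of $W$ into $W_{\mathcal H}$ and $W_B$. Let $g_{\mathcal H}$ be the matrix whose rows are the honest gradients. The Byzantine workers supply the rows of
$$g_B=-W_B^+W_{\mathcal H}\,g_{\mathcal H},$$
where $W_B^+$ is the pseudoinverse of $W_B$. The server then receives $Mg_{\mathcal H}$, where $M=(I-W_BW_B^+)W_{\mathcal H}$.

Fix coins for which $(V,B)$ is good. Let $a=a(V,B)$, and let $A$ be the orthogonal projection onto $a^\perp$. There is $x\in V^\perp$ with $x_{\mathcal H}=a$. The rows of $W$ lie in $V$, so $W_{\mathcal H}a=-W_Bx_B$. Hence $Ma=0$, which means $M=MA$.

Every reply is thus determined by the query and the function $A\Phi$. By induction on the rounds, the output is determined by $A\Phi$. Lemma 2 shows that, with probability at least $2/3$ over $\Phi$,
$$\|\nabla\mathcal L_{\mathcal H}(\hat\theta)\|^2\ge\Big(\frac{0.6\,G}{4.2\,\nu}\Big)^2=\frac{fG^2}{882\,m}.$$

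**Final step.** This event has probability at least $\frac34\cdot\frac23=\frac12$ over the coins and $\Phi$ jointly. Some fixed realization of $\Phi$ therefore gives it probability at least $1/2$ over the coins alone. ∎

## C Proof of Theorem 2: Analysis of Audited D-GD

### C.1 Proof Outline

We show that reads are exact (Lemma 5), that removals never cost more honest workers than Byzantine ones (Lemma 6), and that a harmful run is caught with high probability (Lemma 7).

Let $\mu$ be the average of the honest records of a phase. Assumption 1 and the bound $\|c_t-\nabla_t\|\le G$ give
$$\|\mu\|\le G,\qquad\sum_{i\in\mathcal H}\|X_i-\mu\|^2\le nG^2,\qquad\sum_{i\in\mathcal H}\|X_i\|^2\le2nG^2 .\tag{6}$$
We also use the identity
$$k\tau_k^2=4nG^2\sqrt{f/k}\ \ge\ 4nG^2 .\tag{7}$$

### C.2 Proof of Supporting Lemmas

**Lemma 5.** *By repeating the $T$ queries with a row $w$ and the Vandermonde rows, the server obtains $\sum_iw_iX_i$ exactly, whatever the Byzantine workers send.*

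*Proof.* Fix a step $t$ and one of the $d$ coordinates. The differences between the new and the original reports form a vector of $\mathbb R^n$ supported on $B$. The server knows its image under the Vandermonde matrix, since those rows were queried both times.

Any $2f$ columns of that matrix are linearly independent, so this image determines a vector with at most $f$ nonzero entries. The server recovers the differences and subtracts their contribution, which gives $\sum_iw_ig_t^{(i)}$. It also knows $c_t$. ∎

Several rows can be read during the same repetition. The records are fixed once the training step ends, and the sketches are drawn afterwards. Hence the sketches of a phase are independent of its records.

**Lemma 6.** *At least half of the workers in each removed set are Byzantine. Consequently, there are at most $f+1$ phases, at most $2f$ workers are removed, and at most $f$ of them are honest.*

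*Proof.* By (6) and (7), at most $2nG^2/\tau_k^2\le k/2$ honest records have norm at least $\tau_k$. ∎

Let $N_j$ be the $j$-th largest norm among the records of $B\cap K$, with $N_j=0$ if there are fewer than $j$. Call a phase *clean* if $N_k\le2\tau_k$ at every scale $k$.

**Lemma 7.** *Conditionally on its records, a phase that is not clean ends without a removal with probability at most $n^{-2}$.*

*Proof.* Let $k$ be the largest scale with $N_k>2\tau_k$. If the audit stops before reaching $k$, it has made a removal. So we only need to analyze the sketch at scale $k$.

Let $Q$ consist of the $2k-1$ workers of $B\cap K$ with the largest records, or of all of $B\cap K$ if it is smaller. Group the remaining Byzantine workers according to the interval $[k',2k')$ that contains their position in this order, where $k'\ge2k$ is a scale. By the maximality of $k$, together with (6) and (7),
$$\sum_{j\in K\setminus Q}\|X_j\|^2\le2nG^2+\sum_{k'\ge2k}4k'\tau_{k'}^2\le k\tau_k^2\Big(\frac12+4\sum_{l\ge1}2^{-l/2}\Big)\le11\,k\tau_k^2 .$$

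Fix $i\in K$ and one repetition. Another member of $Q$ shares the cell of $i$ with probability at most $2/200$. The signed sum of the other records from $K\setminus Q$ in this cell has second moment at most $11\tau_k^2/200$. By Markov's inequality, its norm exceeds $\tau_k/2$ with probability at most $44/200$. Thus
$$\Pr\Big[\,\big|\,\|Y_{h(i)}\|-\|X_i\|\,\big|>\tau_k/2\,\Big]\le\frac{46}{200}<\frac14 .$$
By Hoeffding's inequality, the median is off by more than $\tau_k/2$ with probability at most $e^{-r/8}\le n^{-3}$. So, with probability at least $1-n^{-2}$, all the estimates are within $\tau_k/2$ of the true norms.

In that case, at least $k$ estimates exceed $3\tau_k/2$, because $N_k>2\tau_k$. The $k$ selected workers then have records of norm at least $\tau_k$, and they are removed. ∎

### C.3 Proof of Theorem 2

**Rank and rounds.** The fixed rows contribute at most $10f$ to the rank. The indicator of $K$ lies in the span of the first Vandermonde row and the coordinate vectors already used to read the removed workers.

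An audit whose last scale is $k$ uses at most $2k(200r+1)$ further rows. By Lemma 6, the last scales of the phases that end in a removal sum to at most $2f$. The last scale of the final phase is at most $f$. The rank is therefore at most
$$10f+6f(200r+1)=O(f\log n).$$
Each of the at most $f+1$ phases uses $T$ rounds for training and $2T$ rounds for each scale. This gives $O(fT\log(2f))$ rounds in total.

**Error in a clean phase.** Grouping the Byzantine records by scale gives
$$\sum_{i\in B\cap K}\|X_i\|\le\sum_k2k\tau_k=4G\sqrt{nf}\sum_k(k/f)^{1/4}\le\frac{4G\sqrt{nf}}{1-2^{-1/4}}\le26\,G\sqrt{nf}.$$
The vectors $X_i-\mu$ sum to zero over $\mathcal H$, so
$$\sum_{i\in K}(X_i-\mu)=\sum_{i\in B\cap K}(X_i-\mu)-\sum_{i\in\mathcal H\setminus K}(X_i-\mu).$$
By (6), Lemma 6 and the Cauchy–Schwarz inequality, this vector has norm at most
$$26G\sqrt{nf}+fG+G\sqrt{nf}\le28G\sqrt{nf}.$$
Moreover, $|K|\ge n-2f\ge n/2$. The ball used to define $R_t$ contains $\nabla_t$, so the projection does not increase the distance to $\nabla_t$. Therefore
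$$\frac1T\sum_{t=1}^T\|R_t-\nabla_t\|^2\le\Big\|\frac1{|K|}\sum_{i\in K}X_i-\mu\Big\|^2\le3136\,\frac{fG^2}n .$$

**Final step.** By Lemmas 6 and 7, the final phase fails to be clean with probability at most $(f+1)/n^2\le1/n$. In every phase, $\|R_t-\nabla_t\|\le2G$, since both vectors lie in a ball of radius $G$. Taking expectations in (1) for the final phase gives
$$\mathbb E\,\|\nabla\mathcal L_{\mathcal H}(\hat\theta)\|^2\le3136\,\frac{fG^2}n+\frac{4G^2}n+\frac{2L\Delta}T\le3140\,\frac{fG^2}n+\frac{2L\Delta}T .\qquad∎$$
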